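# Steering without Quotients: The Sample Complexity of Deconfounding from Contrast Pairs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrast pair changes many nuisance features along with the concept of interest, so averaging activation differences gives a biased steering vector. Quotient estimators remove this bias, but they must be told the nuisance span of every pair. We study recovery when neither the spans nor the feature dictionary is given and every pair may be confounded. There are $p$ independent nuisance features of coherence $\mu$, of which at most $k$ are active on average. When the parameters are polynomially related and $k$ is a small power of the dimension, the minimax error from $m$ pairs is of order $\sqrt\mu\min\{k,p/(m\log m)\}$ for $m\le p^{1-\Omega(1)}$, and of order $k/\sqrt m$ for $m\ge p$. Polynomial-time estimators attain both rates. They count a pair's active features through its collisions with other pairs and extrapolate to a count of zero. The first lower bound holds without noise and with an information operator close to the identity.

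## 1 Introduction

A steering vector is usually built by subtracting the activations of two contrasting prompts and averaging over many pairs. Anything else that differs systematically between the prompts survives this difference-in-means (DiM) average, however many pairs are used.

Nguyen et al. (2026) showed that the bias can be removed by projecting each pair away from its active nuisance span. The sample complexity is then governed by the expected projector, their polysemantic information operator. They identify the need to supply those spans as a central limitation. A practitioner typically has only the activation differences, and cannot list the features that confound them.

We determine what those differences reveal on their own, for independent and incoherent features. The useful signal is that some pairs contain more nuisance features than others. Counting these features is enough to correct the mean, and a feature can be counted without estimating its direction. The obstacle is the mass of features too rare to count, which makes steering an unseen-species problem. We prove matching upper and lower bounds on both sides of a transition at $m=p^{1-o(1)}$, across which the error falls by a polynomial factor. In the worst case, accurately deconfounding one direction takes nearly as many pairs as there are nuisance features.

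## 2 Related Work

Contrastive steering was developed by Turner et al. (2023) and Rimsky et al. (2024). The closest theory is that of Nguyen et al. (2026), whose observation model we specialize. Bhattarai and Alhanai (2026) bound the error of DiM when nuisance has the same mean on both sides of the contrast. Here the nuisance is biased and its spans are unknown.

Sparse coding offers another route. Joshi et al. (2026) prove population identifiability from activation differences for an injective dictionary, and Hiramatsu et al. (2026) decompose such differences empirically. Peng et al. (2026) show that undersized dictionaries recover the most prevalent features. Our preprocessing adapts established tools: cumulant contractions (Cardoso, 1989; Goyal et al., 2014) and clustering of a sample correlation graph (Agarwal et al., 2013; Arora et al., 2014). Our main concern is the bias from the features these tools leave unlearned.

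Mean-shift contamination also allows unknown additive nuisance (Diakonikolas et al., 2025, 2026), but most observations must be clean. In our model the probability of a clean observation can be $e^{-\Omega(k)}$.

Extrapolation to unseen species goes back to Good and Toulmin (1956). The effective sample size $m\log m$ appears in Valiant and Valiant (2011) and Orlitsky et al. (2016). We borrow the use of Chebyshev polynomials and moment-matched priors from Wu and Yang (2019); see also Cai and Low (2011). In species problems the labels are observed. We observe only sums of unlabeled vectors, whose geometry carries further information, so the lower bound needs a second construction to conceal that geometry.

## 3 Problem Setup

We observe $m$ independent activation differences

$$Y_i=\beta+\sum_j x_{ij}\gamma_j+\xi_i\in\mathbb R^d .\tag{1}$$

Write $s_{ij}=\mathbf 1\{x_{ij}\ne0\}$, $S_i=\{j:s_{ij}=1\}$ and $\varepsilon_j=\Pr(s_{ij}=1)$. We drop $i$ for a generic pair. The information operator is $\mathcal I_c=\mathbb E P_S$, where $P_S$ projects onto $\operatorname{span}\{\gamma_j:j\in S\}^\perp$.

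Fix constants $a\in(0,1/4]$, $A\ge1$ and $R>1$. The model class $\mathcal P$ is defined by three assumptions.

1. There are at most $p$ unit vectors $\gamma_j$, with $|\langle\gamma_j,\gamma_{j'}\rangle|\le\mu$ for $j\ne j'$.
2. The $x_j$ are independent, with $|x_j|\in\{0\}\cup[1,R]$, $\varepsilon_j\le\frac12-a$ and $\sum_j\varepsilon_j\le k$. Their laws are otherwise arbitrary.
3. The noise $\xi\sim N(0,\sigma^2I_d)$ is independent of the features, and $0\le\sigma^2\le k/d$.

The estimator receives only $Y_{1:m}$ and the integer $k$. Throughout,

$$d\le m,p\le d^A,\qquad k\ge d^a,\qquad d^{-1/2}\log d\le\mu\le k^{-C_0},\tag{2}$$

where $C_0$ is a sufficiently large absolute constant and $d\ge d_0(a,A,R)$. The constant $a$ may be arbitrarily small. Random dictionaries satisfy the first assumption with high probability. Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $a,A,R$.

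The minimax error is

$$r^*=\inf\Big\{r:\ \text{some }\hat\beta\text{ satisfies }\sup_{\mathcal P}\Pr(\|\hat\beta-\beta\|>r)\le\tfrac1{10}\Big\}.$$

Upper bounds transfer to directions through $\sin\angle(\hat\beta,\beta)\le\|\hat\beta-\beta\|/\|\beta\|$.

## 4 Estimators

For fixed weights $w_j$, call $D=\sum_jw_js_j$ the *load* of a pair. Independence and $\operatorname{Cov}(x_j,s_j)=(1-\varepsilon_j)\mathbb Ex_j$ give

$$\mathbb EY-\operatorname{Cov}(Y,D)=\beta+b(w),\qquad b(w)=\sum_j\big(1-(1-\varepsilon_j)w_j\big)\,\mathbb E[x_j]\,\gamma_j.\tag{3}$$

This is a Bernoulli form of the Mecke identity (Last and Penrose, 2017). The bias vanishes at $w_j=1/(1-\varepsilon_j)$, so one scalar per pair can replace its projector. Both estimators have the form

$$\Phi(I,D)=\bar Y_I-\frac1{|I|}\sum_{i\in I}(Y_i-\bar Y_I)D_i ,\tag{4}$$

where $I$ is a set of pairs and the $D_i$ are estimated loads.

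A *frame* consists of a center $\tilde\beta$ and unit vectors $(u_j)_{j\in F}$ approximating some of the features. Given a frame, define

$$t_{ij}=\langle u_j,Y_i-\tilde\beta\rangle,\quad \hat s_{ij}=\mathbf 1\{|t_{ij}|>\tfrac12\},\quad Z_i=Y_i-\tilde\beta-\sum_{j\in F}\hat s_{ij}t_{ij}u_j.$$

Pairs $i$ and $l$ *collide* if $i=l$ or $|\langle Z_i,Z_l\rangle|>1/2$. Split the sample into blocks $B_1,\dots,B_5$ of size $n=\lfloor m/5\rfloor$.

**Step 1: frequent features.** Compute the empirical cumulant tensors $\hat\kappa_r$ on $B_1$ for $4\le r\le r_0$, where $r_0$ is the absolute constant of Lemma 7. Divide $B_2$ into disjoint couples. For each couple, let $W$ be the difference of its two vectors and draw $g\sim N(0,I_d)$. For each $r$, form the matrix

$$M=\hat\kappa_r(\cdot,\cdot,W,\dots,W,g).$$

Keep every unit eigenvector whose eigenvalue is at distance at least $k^{-23}$ from the other $d-1$ eigenvalues. Remove duplicates, meaning vectors with absolute inner product above $1/2$. Call the result $(u_j)_{j\in F_1}$, and set

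$$\tilde\beta=\bar Y_{B_2}+\sum_{j\in F_1}\big(\operatorname{median}_{i\in B_2}\langle u_j,Y_i\rangle-\langle u_j,\bar Y_{B_2}\rangle\big)u_j.$$

**Step 2: intermediate features.** Compute collisions in $B_3$ using this frame. A set $H\subseteq B_3$ with $|H|\ge k^{22}$ is a *cluster* if:

- each member collides with all but at most $|H|/(10k)$ members;
- each nonmember collides with at most $|H|/(10k)$ members.

For every tuple of $\lceil\log_kn\rceil$ elements of $B_3$, test whether the pairs colliding with a majority of the tuple form a cluster. For each distinct cluster, add the top left singular vector of $[Z_i]_{i\in H}$ to the frame. Let $F$ index the enlarged frame, and recompute the $Z_i$.

**Step 3: counting.** Call the pairs in $B_4$ *references* and those in $B_5$ *queries*. For $j\in F$, let

$$\hat\varepsilon_j=\min\Big\{\frac12,\frac1n\sum_{l\in B_4}\hat s_{lj}\Big\},\qquad D_i^F=\sum_{j\in F}\frac{\hat s_{ij}}{1-\hat\varepsilon_j}.$$

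The *neighborhood* of a query is the collision graph on the references that collide with it. Let $N_i(t)$ be its number of components when only the first $t$ references are used, capped at $2k$.

**Extrapolation estimator.** Put $L=\lfloor\log_6k\rfloor$ and $n_0=\lfloor n/L\rfloor$. With $T_L$ the Chebyshev polynomial, define

$$Q(y)=\frac{y\,(1-T_L(2y-1))}{2L^2(1-y)}=\sum_{\ell=1}^Lc_\ell y^\ell .\tag{5}$$

Set $\hat\beta_{\rm ext}=\Phi(B_5,D)$ with $D_i=D_i^F+\sum_\ell c_\ell N_i(\ell n_0)$.

**Selection estimator.** In each component of query $i$'s neighborhood with at least two vertices, choose colliding references $l\ne l'$. Define the unexplained energy

$$E_i=\|Z_i\|^2-\sum_{\text{such components}}\frac{\langle Z_i,Z_l\rangle\langle Z_i,Z_{l'}\rangle}{\langle Z_l,Z_{l'}\rangle}.\tag{6}$$

Let $E_*$ be the $\lceil\sqrt n\rceil$-th smallest of these values, and let $I=\{i\in B_5:E_i\le E_*+1/2\}$. Set $\hat\beta_{\rm sel}=\Phi(I,D)$ with $D_i=D_i^F+N_i(n)$.

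For fixed $a$ and $A$, both estimators use polynomially many arithmetic operations and eigendecompositions.

## 5 Theory

### 5.1 Phase Diagram

**Theorem 1 (Minimax Steering from Contrast Pairs Alone).** *Assume (2).*

*(i) If $p/(m\log m)\ge d^a$, then*

$$r^*\asymp\sqrt\mu\,\min\Big\{k,\frac p{m\log m}\Big\}.$$

*(ii) If $p/(m\log m)\le c$, then*

$$\frac{ck}{\sqrt m}\le r^*\le Ce^{Cp/m}\frac k{\sqrt m}.$$

*In particular, $r^*\asymp k/\sqrt m$ for $m\ge p$. The upper bounds are attained in polynomial time.*

*Proof.* By (2), $k^{C_1}/\sqrt m\le k^{C_1}\mu\le\sqrt\mu$ whenever $C_0\ge2C_1$. Part (i) therefore follows from Theorems 2 and 4. Part (ii) follows from Theorem 3 and Proposition 5. ∎

### 5.2 Upper Bounds

The first guarantee adapts to the actual activation rates.

**Theorem 2 (Extrapolation Upper Bound).** *There is an absolute constant $C_1$, independent of $C_0$, such that with probability at least $0.9$,*

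$$\|\hat\beta_{\rm ext}-\beta\|\le C\sqrt\mu\sum_j\min\Big\{\varepsilon_j,\frac1{m\log m}\Big\}+\frac{k^{C_1}}{\sqrt m}.$$

*Proof Sketch.* After Steps 1 and 2, almost every query's neighborhood is a disjoint union of cliques, one for each of its unlearned features seen among the references. Such a feature receives expected weight $1-Q((1-\varepsilon_j)^{n_0})$. This weight is close to one once $\varepsilon_j$ is large compared with $1/(m\log m)$. Identity (3) converts the remaining deficit into bias. Full proof in Section A.4.

**Theorem 3 (Selection Upper Bound).** *If $p\le c\,m\log m$, then with probability at least $0.9$,*

$$\|\hat\beta_{\rm sel}-\beta\|\le Ce^{Cp/m}k/\sqrt m .$$

*Proof Sketch.* Each ratio in (6) estimates a squared amplitude. Hence $E_i$ detects unlearned features that occur in fewer than two references. A fraction $e^{-O(1+p/m)}$ of queries contain no such feature, and conditioning on this event preserves independence. Full proof in Section A.5.

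### 5.3 Lower Bounds

**Theorem 4 (Unseen-Feature Lower Bound).** *Suppose $K=\min\{k,p/(m\log m)\}\ge d^a$. For every estimator, some model in $\mathcal P$ satisfies*

$$\Pr\big(\|\hat\beta-\beta\|\ge c\sqrt\mu\,K\big)\ge\tfrac12-o(1).$$

*The model can be chosen with $\sigma=0$, one fixed amplitude per feature, and $\max_j\varepsilon_j\le C\log m/m$.*

*Proof Sketch.* We construct two random dictionaries. Matching moments of the activation rates makes the features that occur more than once look the same under both. The remaining features contribute independent compound Poisson sums. Matching moments of their lengths and of their tilts along one axis makes these sums nearly exact translates of one another. A change in $\beta$ absorbs the translation. Full proof in Section A.6.

**Proposition 5 (Parametric Lower Bound).** *Under (2), $r^*\ge ck/\sqrt m$.*

*Proof Sketch.* Add $v/k$ to every feature vector and subtract $v$ from $\beta$. A pair then moves by only $(|S|/k-1)v$. Apply Fano's inequality. Full proof in Section A.7.

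## 6 Analysis

**Comparison with DiM.** With $4k$ orthonormal features of amplitude one and rate $1/4$, DiM has bias $\sqrt k/2$ at every sample size. The error in Theorem 2 is at most $Ck\sqrt\mu=o(1)$ throughout (2).

**Comparison with observed supports.** When $|S|\le2k$, incoherence gives $I-P_S\preceq(1-2k\mu)^{-1}\sum_{j\in S}\gamma_j\gamma_j^\top$. Also $\|\sum_j\varepsilon_j\gamma_j\gamma_j^\top\|\le\max_j\varepsilon_j+k\mu$. Thus

$$\|I-\mathcal I_c\|\le\max_j\varepsilon_j+o(1).$$

Quotient least squares with observed supports therefore has error $O(\sigma\sqrt{d/m})$ on the whole class (Nguyen et al., 2026, Theorem 3). On the instances of Theorem 4 it is exact with high probability, and $\mathcal I_c=I-o(1)$. The information operator consequently does not control recovery from contrast pairs alone.

**The role of the dictionary.** If the $\gamma_j$ were known, comparing $\langle\gamma_j,Y_i\rangle$ with its sample median would recover every support, by (8) below. In this class, the entire cost in Theorem 1 comes from not knowing the dictionary.

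**Power-law rates.** If $\varepsilon_j\le kj^{-s}$ for a fixed $s>1$, the first term of Theorem 2 is $O_s(\sqrt\mu\,k^{1/s}(m\log m)^{1/s-1})$, regardless of $p$.

## 7 Limitations

Our nuisance model is narrower than that of Nguyen et al. (2026), who allow dependent supports and unrestricted amplitudes. Some restriction on supports is necessary. If amplitudes are fixed and every support has exactly $k$ elements, the transformation used for Proposition 5 leaves the data unchanged. A feature of rate $1/2$ also breaks identifiability, because $\beta+s\gamma$ and $(\beta+\gamma)-s\gamma$ then have the same law. We do not claim that full independence or the amplitude interval $[1,R]$ is necessary.

The upper bounds require $k$ to be a small power of $d$. The exponents are large and unoptimized, and we report no experiments. The factor $\sqrt\mu$ is a worst case over dictionaries. The rate is not determined up to constants in the subpolynomial window $p/d^{o(1)}\le m=o(p)$.

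## 8 Conclusion

For independent incoherent features, contrast pairs can be deconfounded without supports, a dictionary, or any clean pair. The minimax error is set by the features too rare to count until the sample size approaches the number of features, and it is parametric afterwards. Extending this picture to correlated features and to larger numbers of active features remains open.

## References

- A. Agarwal, A. Anandkumar, and P. Netrapalli. 2013. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.
- S. Arora, R. Ge, and A. Moitra. 2014. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.
- P. Bhattarai and T. Alhanai. 2026. Finite-sample feature recovery and gradient-aligned activation steering of personas. arXiv:2612.10211.
- T. Cai and M. Low. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
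- J.-F. Cardoso. 1989. Source separation using higher order moments. *ICASSP*.
- I. Diakonikolas, G. Iakovidis, D. Kane, and T. Pittas. 2025. Efficient multivariate robust mean estimation under mean-shift contamination. *ICML*.
- I. Diakonikolas, G. Iakovidis, D. Kane, and S. Liu. 2026. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.
- I. J. Good and G. H. Toulmin. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*.
- N. Goyal, S. Vempala, and Y. Xiao. 2014. Fourier PCA and robust tensor decomposition. *STOC*.
- T. Hiramatsu, K. Atarashi, K. Takeuchi, and H. Kashima. 2026. Disentangling steering vectors. arXiv:2609.07037.
- S. Joshi, A. Dittadi, S. Lachapelle, and D. Sridhar. 2026. Sparse shift autoencoders for identifying concepts from large language model activations. *ICML*. arXiv:2502.12179.
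- G. Last and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- K. Nguyen, L. Doan, H. Nguyen, H. Mai, N. Vu, P. Ho, N. Duong, and T. Do. 2026. Steering from random quotients: A sample-complexity theory of polysemantic contrast pairs.
- A. Orlitsky, A. T. Suresh, and Y. Wu. 2016. Optimal prediction of the number of unseen species. *PNAS*.
- K. Peng, J. Kleinberg, and N. Garg. 2026. A testable theory of atomic features. arXiv:2610.05794.
- N. Rimsky et al. 2024. Steering Llama 2 via contrastive activation addition. *ACL*.
- A. J. Stam. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*.
- A. Turner et al. 2023. Activation addition: Steering language models without optimization. arXiv:2308.10248.
- G. Valiant and P. Valiant. 2011. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
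- Y. Wu and P. Yang. 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.

## A Full Proofs

### A.1 Conventions and Decoding

Exponents in $k^{O(1)}$ are absolute and independent of $C_0$, which is chosen last. Thus $k^{O(1)}\mu$ is smaller than every fixed negative power of $k$ used below. Also $n^{-1/2}\le\mu$ and $k^{O(1)}\le n^{1/4}$.

"With high probability" means with probability $1-o(1)$, uniformly over $\mathcal P$. Since $k\ge d^a$, we may take union bounds over polynomially many events of probability $e^{-ck}$. We repeatedly use

$$\Big\|\sum_jv_j\gamma_j\Big\|^2\le\|v\|_2^2+\mu\|v\|_1^2.\tag{7}$$

Chernoff, Gaussian and chi-square tail bounds show that, with high probability, for all $i,l,j$,

$$|S_i|\le2k,\qquad|\langle\xi_i,\gamma_j\rangle|\le k\mu,\qquad|\langle\xi_i,\xi_l\rangle-\sigma^2d\,\mathbf 1_{i=l}|\le k^2\mu.$$

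Call this the *regular event*. Deterministic estimates below are made on this event; probabilities are computed without conditioning on it.

For a set $J$ of features, put $V_i^J=\sum_{j\in J}x_{ij}\gamma_j+\xi_i$. Expanding inner products gives

$$\langle\gamma_j,Y_i-\beta\rangle=x_{ij}+O(k\mu),\qquad \langle V_i^J,V_l^J\rangle=\sum_{j\in J}x_{ij}x_{lj}+\sigma^2d\,\mathbf 1_{i=l}+O(k^2\mu).\tag{8}$$

In particular, $\|V_i^J\|=O(\sqrt k)$.

A frame is *$\delta$-accurate* if $\|\tilde\beta-\beta\|\le\delta$ and its vectors correspond to distinct features with $\|u_j-\gamma_j\|\le\delta$. Here we may replace $(\gamma_j,x_j)$ by $(-\gamma_j,-x_j)$. Features outside the frame are *unlearned*.

**Lemma 6 (Decoding).** *For a $\delta$-accurate frame with $k\mu\le\delta\le k^{-4}$, we have $\hat s_{ij}=s_{ij}$ for $j\in F$, $\|Z_i-V_i^{F^c}\|=O(k^{3/2}\delta)$, and*

$$\langle Z_i,Z_l\rangle=\sum_{j\notin F}x_{ij}x_{lj}+\sigma^2d\,\mathbf 1_{i=l}+O(k^2\delta).\tag{9}$$

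*Distinct pairs collide if they share exactly one unlearned feature, and do not collide if they share none.*

*Proof.* By (8), $t_{ij}=x_{ij}+O(\delta\sqrt k)$, so the threshold is correct. Each of the at most $2k$ subtracted terms differs from $x_{ij}\gamma_j$ by $O(\delta\sqrt k)$. This proves the bound on $Z_i$, and (8) gives (9). The last claim follows because nonzero amplitudes have magnitude at least one. ∎

### A.2 Learning the Frame

**Lemma 7 (A Nonvanishing Cumulant).** *There are absolute constants $r_0$ and $c>0$ such that $\max_{4\le r\le r_0}|\kappa_r(x_j)|\ge c\,\varepsilon_j$ for every feature.*

*Proof.* Let $z$ be the difference of two independent copies of $x_j$. Its odd cumulants vanish, and its even cumulants are $2\kappa_r(x_j)$. Both $\mathbb Ez^2$ and $\mathbb Ez^4$ are at least $2\varepsilon_j(1-\varepsilon_j)\ge\varepsilon_j$.

If $\varepsilon_j\le1/12$, then $\Pr(z\ne0)\le1/6$. Cauchy–Schwarz gives $(\mathbb Ez^2)^2\le\mathbb Ez^4/6$, so $\kappa_4(z)\ge\varepsilon_j/2$.

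Otherwise $\operatorname{Var}z\ge1/12$, and it suffices to bound a cumulant of the standardized variable. That variable has mass at least $1/4$ at zero. If no $r_0$ and $c$ worked, some sequence of such laws would have every cumulant of order at least three tending to zero. By the method of moments it would converge weakly to $N(0,1)$, contradicting the mass at zero. ∎

**Lemma 8 (Frame).** *With high probability, Steps 1 and 2 produce a $k^{-4}$-accurate frame, and $\varepsilon_j\le2k^{22}/n$ for every $j\notin F$.*

*Proof.* **Contractions.** For $r\ge3$, independence gives $\kappa_r(Y)=\sum_j\kappa_r(x_j)\gamma_j^{\otimes r}$. Moreover $|\kappa_r(x_j)|\le C\varepsilon_j$ for $r\le r_0$.

Empirical cumulants of these orders are translation invariant, and are fixed sums of tensor products of empirical moments. Each moment tensor of $Y-\beta$ of order $r\le r_0$ has Frobenius norm $k^{O(1)}$. Its empirical version has mean squared Frobenius error at most $\mathbb E\|Y-\beta\|^{2r}/n\le k^{O(1)}/n$. By Markov's inequality, with high probability,

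$$\|\hat\kappa_r-\kappa_r(Y)\|_F\le k^{O(1)}\mu .$$

Fix a couple, and let $J$ be the union of its supports, so $|J|\le4k$. Define

$$\lambda_j=\kappa_r(x_j)\langle\gamma_j,W\rangle^{r-3}\langle\gamma_j,g\rangle .$$

The difference $M-\sum_j\lambda_j\gamma_j\gamma_j^\top$ is a linear function of $g$ with Hilbert–Schmidt norm at most $k^{O(1)}\mu$. By Gaussian concentration, simultaneously for all couples, this difference has norm at most $k^{O(1)}\mu$ and all $|\langle\gamma_j,g\rangle|\le k$.

For $j\notin J$, (8) gives $|\langle\gamma_j,W\rangle|=O(k\mu)$, so $\sum_{j\notin J}|\lambda_j|=O(k^3\mu)$. Let $\Gamma_J=[\gamma_j]_{j\in J}$. The columns $o_j$ of $\Gamma_J(\Gamma_J^\top\Gamma_J)^{-1/2}$ are orthonormal and satisfy $\|o_j-\gamma_j\|=O(k\mu)$. Hence

$$\Big\|M-\sum_{j\in J}\lambda_jo_jo_j^\top\Big\|\le k^{O(1)}\mu.\tag{10}$$

**Every kept vector is near a feature.** Zero is a multiple eigenvalue of the sum in (10). By Weyl's inequality, a kept eigenvalue corresponds to some $\lambda_j$ separated by at least $k^{-23}/2$ from zero and from the other $\lambda_{j'}$, $j'\in J$. By the Davis–Kahan theorem, its eigenvector is within $k^{O(1)}\mu$ of $\pm\gamma_j$. Since $|\lambda_j|\le Ck\varepsilon_j$, we have $\varepsilon_j\ge ck^{-24}$. Thus $|F_1|=O(k^{25})$.

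**Every feature with $\varepsilon_j\ge k^{-21}$ is found.** Choose $r$ by Lemma 7. With probability at least $k^{-21}/3$, a couple has $j\in J$, $|J|\le4k$ and $|\langle\gamma_j,W\rangle|\ge1/2$.

Condition on such a couple and on $\langle\gamma_{j'},g\rangle$ for $j'\in J\setminus\{j\}$. The variable $\langle\gamma_j,g\rangle$ remains Gaussian with variance at least $1/2$. So $\lambda_j$ has density at most $Ck^{21}$. It lies within $2k^{-23}$ of zero or another $\lambda_{j'}$, $j'\in J$, with probability $O(1/k)$.

The couples are independent. With high probability, every such $j$ therefore has this separation in some couple, and (10) shows that it is kept.

**The center.** With high probability, $\|\bar Y_{B_2}-\mathbb EY\|\le k\mu$ and each feature is absent from more than half of $B_2$. By (8), for $j\in F_1$ the median is $\langle u_j,\beta\rangle$ and the mean is $\langle u_j,\beta\rangle+\mathbb Ex_j$, each up to $k^{O(1)}\mu$. By (7),

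$$\|\tilde\beta-\beta\|\le\Big\|\sum_{j\notin F_1}\mathbb E[x_j]\gamma_j\Big\|+k^{O(1)}\mu\le R\sqrt{k^{-20}+k^2\mu}+k^{O(1)}\mu.$$

The first frame is thus $k^{-9}$-accurate.

**Large features give clusters.** For $j\notin F_1$, let $G_j=\{i\in B_3:s_{ij}=1\}$. For another $j'\notin F_1$, conditionally on $G_j$, the count $|G_j\cap G_{j'}|$ is binomial with success probability below $k^{-21}$. By Chernoff's bound, with high probability,

$$|G_j|\ge k^{21}/3\quad\Longrightarrow\quad|G_j\cap G_{j'}|\le k^{-20}|G_j|\ \text{ for all such }j'.\tag{11}$$

For these $G_j$, Lemma 6 and $|S_i|\le2k$ give:

(P) Each member fails to collide with at most $2k^{-19}|G_j|$ members. Each nonmember collides with at most $2k^{-19}|G_j|$ members.

So every $G_j$ of size at least $k^{22}$ is a cluster. Draw $t=\lceil\log_kn\rceil$ of its members independently and uniformly. Their majority vote misclassifies a given pair with probability at most $2^t(2k^{-19})^{t/2}<1/n$. Some tuple therefore produces exactly $G_j$.

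**There are no other clusters.** Let $H$ be a cluster. Any member collides with at least $2|H|/3$ other members and has at most $2k$ features. Hence some $j\notin F_1$ has

$$|H\cap G_j|\ge|H|/(3k),$$

and (P) applies to $G_j$.

By (P) and double counting, all but $4k^{-19}|G_j|$ members of $G_j$ collide with at least half of $H\cap G_j$. Each such member collides with at least $|H|/(6k)$ members of $H$, so it belongs to $H$. It follows that $|H\cap G_j|\ge|G_j|/2$. Now (P) shows that every member of $G_j$ collides with at least half of $H\cap G_j$, so $G_j\subseteq H$.

A member of $H\setminus G_j$ would fail to collide with at least $|G_j|/2\ge|H|/(6k)$ members of $H$. This is impossible, so $H=G_j$.

**Directions.** For a cluster $G_j$, put $J=F_1^c\setminus\{j\}$ and $V=[V_i^J]_{i\in G_j}$. By (8) and (11), each row of $V^\top V$ has at most $3k^{-19}|G_j|$ entries of size $O(k)$, and its other entries are $O(k^2\mu)$. Thus

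$$\|V\|^4\le\|V^\top V\|_F^2\le Ck^{-17}|G_j|^2 .$$

By Lemma 6, $[Z_i]_{i\in G_j}$ is within $Ck^{-17/4}|G_j|^{1/2}$ in operator norm of $[x_{ij}\gamma_j]_{i\in G_j}$. The latter has rank one and singular value at least $|G_j|^{1/2}$. Wedin's theorem gives $\|u_j\mp\gamma_j\|\le k^{-4}$.

Finally, with high probability every $j\notin F_1$ with $\varepsilon_j>2k^{22}/n$ has $|G_j|\ge k^{22}$. ∎

### A.3 Counting and Fluctuations

From now through Section A.5, condition on the first three blocks and the Gaussian draws, and assume the conclusion of Lemma 8. Then

$$q:=\sum_{j\notin F}\varepsilon_j^2\le2k^{23}/n.$$

Call query $i$ *simple* if both of the following hold:

- No reference shares two unlearned features with it.
- No two references that each share an unlearned feature with it have a common unlearned feature outside $S_i$.

**Lemma 9 (Counting).** *With high probability, all but $k^{O(1)}$ queries are simple. The neighborhood of a simple query $i$ is a disjoint union of cliques, namely the nonempty sets $\{l\in B_4:s_{lj}=1\}$ for $j\in S_i\setminus F$.*

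*Proof.* A union bound over references and features shows that a query is not simple with probability at most

$$nq^2+n^2\Big(q^2+\sum_{j\notin F}\varepsilon_j^3\Big)q\le k^{O(1)}/n.$$

Markov's inequality proves the first claim.

For a simple query, two references from the same listed set share exactly one unlearned feature. Two from different sets share none. Lemma 6 proves the second claim. ∎

**Lemma 10 (Fluctuations).** *Let $I$ consist of $N\ge\sqrt n$ independent pairs from a model in $\mathcal P$. Let $D_i^*=\sum_jw_js_{ij}$ for fixed weights with $|w_j|\le\bar w$, where $1\le\bar w\le k$. Then*

$$\mathbb E\|\Phi(I,D^*)-\beta-b(w)\|\le Ck\bar w/\sqrt N.$$

*On the regular event, adding, removing or changing the loads of $k^{O(1)}$ pairs changes $\Phi$ by at most $k^{O(1)}/N$, provided all loads are $O(k^2)$.*

*Proof.* Let $Y^\circ$ and $D^\circ$ be the centered variables, and let bars denote averages over $I$. By (3), the error equals

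$$\overline{Y^\circ}-\big(\overline{Y^\circ D^\circ}-\mathbb E[Y^\circ D^\circ]\big)+\overline{Y^\circ}\;\overline{D^\circ}.$$

By (7), $\mathbb E\|Y^\circ\|^4=O(k^2)$. By independence, $\mathbb E(D^\circ)^4=O(\bar w^4k^2)$. The variance formula for an average and Cauchy–Schwarz give the first bound.

For the second, $\Phi-\beta$ is a quadratic polynomial in the averages of $Y-\beta$, $D$ and $(Y-\beta)D$. All their summands are bounded by $k^{O(1)}$. ∎

For $j\in F$, set $w_j=1/(1-\hat\varepsilon_j)\in[1,2]$, with $\hat\varepsilon_j$ computed from the true indicators. By Lemma 6 this agrees with the algorithm on the regular event. Since $|1-(1-\varepsilon_j)w_j|\le2|\hat\varepsilon_j-\varepsilon_j|$,

$$\mathbb E\Big\|\sum_{j\in F}\big(1-(1-\varepsilon_j)w_j\big)\mathbb E[x_j]\gamma_j\Big\|\le\frac{2Rk}{\sqrt n}.\tag{12}$$

### A.4 Extrapolation Upper Bound

*Proof of Theorem 2.* On $[-1,1]$ we have $|T_L|\le1$ and $|T_L'|\le L^2=T_L'(1)$. Therefore

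$$Q(1)=1,\qquad0\le Q(y)\le\min\Big\{1,\frac y{L^2(1-y)}\Big\}\quad(0\le y<1).\tag{13}$$

The coefficients of $T_L(2y-1)$ alternate in sign, so their absolute sum is $T_L(3)\le6^L$. Dividing by $1-y$ takes partial sums of coefficients. Hence $\sum_\ell|c_\ell|\le(1+6^L)/(2L)\le k$.

For $j\notin F$, define

$$w_j=\sum_\ell c_\ell\,\mathbf 1\{j\text{ occurs among the first }\ell n_0\text{ references}\}.$$

These weights are independent across $j$, independent of the queries, and bounded by $k$. By Lemma 9, $D_i=\sum_jw_js_{ij}$ for every simple query. Lemma 10 and Markov's inequality give, with high probability,

$$\|\hat\beta_{\rm ext}-\beta-b(w)\|\le k^{O(1)}/\sqrt n .$$

The learned part of $b(w)$ is controlled by (12). Let $b_0$ be the unlearned part. Independence of the weights gives

$$\mathbb E\|b_0-\mathbb Eb_0\|^2\le R^2k^2q\le k^{O(1)}/n.$$

Put $y_j=(1-\varepsilon_j)^{n_0}$. Then $\mathbb Ew_j=1-Q(y_j)$, so

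$$\mathbb Eb_0=\sum_{j\notin F}\varepsilon_j\mathbb E[x_j]\gamma_j+\sum_{j\notin F}v_j\gamma_j,\qquad v_j=(1-\varepsilon_j)Q(y_j)\mathbb Ex_j .$$

The first sum has norm at most $Rq$. For the second, $1/y_j\ge1+n_0\varepsilon_j$, so (13) and $L\asymp\log m$ imply

$$|v_j|\le R\min\Big\{\varepsilon_j,\frac1{L^2n_0}\Big\}\le C\min\Big\{\varepsilon_j,\frac1{m\log m}\Big\}.$$

In particular $\|v\|_2^2\le Ck/m$. By (7), the second sum has norm at most $C\sqrt{k/m}+\sqrt\mu\|v\|_1$. Applying Markov's inequality to the random parts of $b(w)$ completes the proof. ∎

### A.5 Selection Upper Bound

*Proof of Theorem 3.* Let $F_0$ be the set of unlearned features occurring in at most one reference, and put $\zeta=\sum_{j\in F_0}\varepsilon_j$. For $\varepsilon\le1/2$,

$$\varepsilon\Pr(\operatorname{Bin}(n,\varepsilon)\le1)\le(\varepsilon+2n\varepsilon^2)e^{-n\varepsilon}\le2/n.$$

Thus $\mathbb E\zeta\le2p/n$ and $\operatorname{Var}\zeta\le q=o(1)$. With high probability, $\zeta\le2p/n+1$.

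Let $I^*=\{i\in B_5:S_i\cap F_0=\emptyset\}$. Given the references, each query belongs to $I^*$ independently with probability $\prod_{j\in F_0}(1-\varepsilon_j)\ge e^{-2\zeta}$. If the constant in the hypothesis is small enough, then with high probability

$$N:=|I^*|\ge cne^{-4p/n}\ge n^{3/4}.\tag{14}$$

For a simple query, (9) with $\delta=k^{-4}$ shows that the ratio in (6) for feature $j$ is $x_{ij}^2+O(k^{-2})$. Hence

$$E_i=\sigma^2d+\sum_{j\in F_0}x_{ij}^2+O(1/k).$$

The middle sum is zero on $I^*$ and at least one elsewhere. There are fewer than $\sqrt n/2$ nonsimple queries and more than $2\sqrt n$ simple queries in $I^*$. Consequently $E_*=\sigma^2d+O(1/k)$, and $I$ agrees with $I^*$ on all simple queries.

Set $w_j=1$ for $j\notin F$. On simple queries in $I^*$, Lemma 9 gives $D_i=\sum_jw_js_{ij}$. Conditionally on the references and on $I^*$, the pairs in $I^*$ are independent draws from (1) with the features in $F_0$ deleted.

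Apply Lemma 10 to this model with $\bar w=2$. The unlearned part of its bias has norm at most $Rq$, and (12) controls the learned part. By Markov's inequality, with probability at least $0.9$,

$$\|\hat\beta_{\rm sel}-\beta\|\le\frac{Ck}{\sqrt N}+\frac{Ck}{\sqrt n}+Rq+\frac{k^{O(1)}}N\le\frac{C'k}{\sqrt N}.$$

Now use (14). ∎

### A.6 Unseen-Feature Lower Bound

For a finite measure $\lambda$, let $\operatorname{CP}(\lambda)$ be the law of the sum of the points of a Poisson process with intensity $\lambda$. For a signed measure, $\|\cdot\|$ denotes total variation mass. Fix $1<q_0<q_1<R^2$ and let $\mathcal B=[-1,1]\times[q_0,q_1]$.

**Lemma 11 (Hiding a Translation).** *For each integer $N\ge1$ there are constants $c_N,C_N>0$ with the following property. For all large $t$, there are measures $\lambda_\pm$ on $\mathcal B$ of mass at most $t$ such that*

$$\operatorname{TV}\big(\delta_{-c_Nte_1}*\operatorname{CP}(\lambda_+),\ \delta_{c_Nte_1}*\operatorname{CP}(\lambda_-)\big)\le C_Nt^{-N}.$$

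*Proof.* No nonzero polynomial vanishes on $\mathcal B$. Evaluations at its points therefore span the dual of the polynomials of degree at most $2N+1$. Choose a finitely supported signed measure $\rho$ on $\mathcal B$ with

$$\int P\,d\rho=\partial_1P(0)\qquad(\deg P\le2N+1).\tag{15}$$

In particular, $\rho(\mathcal B)=0$. Let $c_N=1/(4\|\rho\|)$, and let $f=\varphi^2$ be a probability density with $\varphi$ smooth and supported in $\mathcal B$. Set

$$\lambda_\pm=\tfrac t2f+c_Nt(|\rho|\pm\rho).$$

These measures are nonnegative and have mass $3t/4$.

Couple the number $M$ of points drawn from the common component $tf/2$, and condition on it. Except with probability $e^{-ct}$, we have $M\ge t/4$. The conditional laws have densities $h_{\pm1}$, where

$$h_s=f^{*M}*\delta_{-sc_Nte_1}*\operatorname{CP}\big(c_Nt(|\rho|+s\rho)\big),\qquad-1\le s\le1 .$$

The intensity in the last factor has constant mass. Differentiating the translation and the convolution exponential in $L^1$ gives

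$$\partial_sh_s=c_Nt(\partial_1h_s+\rho*h_s).$$

In $(\rho*h_s)(y)=\int h_s(y-z)\,d\rho(z)$, expand in $z$ through order $2N+1$. By (15), the Taylor polynomial integrates to $-\partial_1h_s(y)$. The integral form of the remainder yields

$$\|\partial_sh_s\|_1\le Ct\max_{|\alpha|=2N+2}\|\partial^\alpha f^{*M}\|_1.\tag{16}$$

The score $\partial_if/f$ is centered and has finite variance $4\int(\partial_i\varphi)^2$. The score of a sum of $r$ independent copies is the conditional expectation of their average score (cf. Stam, 1959). Hence $\|\partial_if^{*r}\|_1\le C/\sqrt r$.

Split $f^{*M}$ into $2N+2$ nearly equal convolution factors and put one derivative on each. The right side of (16) is then at most $Ct\cdot t^{-N-1}$. Integrating over $s$ proves the lemma. ∎

**Lemma 12 (Hiding Repeated Features).** *Let $2\le\ell\le m$ be an integer. There is a finitely supported signed measure $\omega$ on $(0,\ell/(12m)]$ with $\|\omega\|\le12e^2m\ell$ and $\int\varepsilon\,d|\omega|\le e^2$ such that*

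$$\sum_{\emptyset\ne I\subseteq[m]}\Big|\int\varepsilon^{|I|}(1-\varepsilon)^{m-|I|}\,d\omega-\mathbf 1_{|I|=1}\Big|\le2^{-\ell}\|\omega\|.$$

*Proof.* Put $\bar\varepsilon=\ell/(12m)$. Transfer the $\ell$ extremal points of $T_{\ell-1}$ to $[\bar\varepsilon/\ell^2,\bar\varepsilon]$. Lagrange interpolation at these points gives a signed measure $h$ with $\int P\,dh=P(0)$ for $\deg P\le\ell-1$. Its weights alternate in sign, so

$$\|h\|=T_{\ell-1}\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\le\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell-1}\le e^2 .$$

Let $d\omega=dh/\varepsilon$. Both mass bounds follow, and $\int\varepsilon^s\,d\omega=\mathbf 1_{s=1}$ for $1\le s\le\ell$.

Expand each integrand in powers of $\varepsilon$. The terms of degree at most $\ell$ integrate to $\mathbf 1_{|I|=1}$. Summed over $I$, the absolute coefficients of $\varepsilon^s$ total at most $2^s\binom ms$. The remaining terms therefore contribute at most

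$$\|\omega\|\sum_{s>\ell}(2em\bar\varepsilon/s)^s\le\|\omega\|\sum_{s>\ell}(e/6)^s\le2^{-\ell}\|\omega\|.\qquad∎$$

*Proof of Theorem 4.* Apply Lemma 12 with $\ell=\lceil(A+2)\log_2d\rceil$. Apply Lemma 11 with $N=\lceil(A+1)/a\rceil$ and $t=cK$. Choose $c$ small enough that

$$t\|\omega\|\le p/2,\qquad e^2t\le k/2.\tag{17}$$

**Feature vectors.** Put $\tau=\sqrt\mu/2$, and let $G\sim N(0,I_{d-1}/(d-1))$. Let $\nu_\pm$ be the image of $\lambda_\pm\otimes\operatorname{Law}(G)$ under

$$(\alpha,\eta,G)\longmapsto z=(\tau\alpha,\sqrt\eta\,G)\in\mathbb R^d.$$

A sum of independent Gaussian vectors is Gaussian. So a vector with law $\operatorname{CP}(\nu_\pm)$ can be generated as $(\tau\sum\alpha,(\sum\eta)^{1/2}G)$, where $(\sum\alpha,\sum\eta)\sim\operatorname{CP}(\lambda_\pm)$. Set $\Delta=\tau c_Nt\asymp\sqrt\mu K$. Lemma 11 and data processing give

$$\operatorname{TV}\big(\delta_{-\Delta e_1}*\operatorname{CP}(\nu_+),\ \delta_{\Delta e_1}*\operatorname{CP}(\nu_-)\big)\le Cd^{-A-1}.\tag{18}$$

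**The priors.** Write $\omega=\omega^+-\omega^-$ for the Jordan decomposition. Under prior $\pm$, take $\beta=\mp\Delta e_1$ and $\sigma=0$. Draw features $(\varepsilon_j,z_j)$ from a Poisson process with intensity

$$\omega^+\otimes\nu_\pm+\omega^-\otimes\nu_\mp .$$

Feature $j$ has direction $z_j/\|z_j\|$, amplitude $\|z_j\|$ and rate $\varepsilon_j$.

By (17) and Chebyshev's inequality, with high probability there are at most $p$ features and $\sum_j\varepsilon_j\le k$. All rates are at most $\ell/(12m)$. Gaussian concentration and $\mu=o(1)$ give, simultaneously for all distinct features,

$$1\le\|z_j\|\le R,\qquad|\langle z_j,z_{j'}\rangle|\le\mu/4+C\sqrt{\log d/d}\le\mu.$$

Thus each prior gives probability $1-o(1)$ to $\mathcal P$.

**The data laws.** Mark each feature by the set $I\subseteq[m]$ of pairs in which it is active. Let $\Psi^\pm(I)=\int\varepsilon^{|I|}(1-\varepsilon)^{m-|I|}\,d\omega^\pm$. By the marking theorem, the vectors carrying different marks form independent Poisson processes. Under prior $\pm$, the intensity for mark $I$ is

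$$\Psi^-(I)(\nu_++\nu_-)+\big(\Psi^+(I)-\Psi^-(I)\big)\nu_\pm .$$

The empty mark does not affect the data. For nonempty $I$, replace $\Psi^+(I)-\Psi^-(I)$ by $\mathbf 1_{|I|=1}$. By Lemma 12 and (17), this changes the intensities by total mass at most $t2^{-\ell}\|\omega\|\le d^{-2}$. Poisson processes whose intensities differ by mass $\delta$ can be coupled to agree with probability at least $1-\delta$. Each data law therefore changes by at most $d^{-2}$ in total variation.

After this replacement, the data array is a sum of two independent arrays. The first has the same law under both priors. The second has $m$ independent rows with law $\delta_{\mp\Delta e_1}*\operatorname{CP}(\nu_\pm)$. By (18), the original data laws are at total variation distance at most

$$2d^{-2}+Cmd^{-A-1}=o(1).$$

The two values of $\beta$ are $2\Delta$ apart. Under one prior, any estimator thus has error at least $\Delta$ with probability at least $1/2-o(1)$. Removing the $o(1)$ prior mass outside $\mathcal P$ proves the theorem. ∎

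### A.7 Parametric Lower Bound

*Proof of Proposition 5.* Let $\sigma^2=k/d$ and $\bar R=(1+R)/2$. For $v\in\{\pm ck/\sqrt{md}\}^d$, take $\beta=-v$ and $4k$ features of rate $1/4$, with vectors

$$z_j=\bar Re_j+v/k.$$

As before, feature $j$ has direction $z_j/\|z_j\|$ and amplitude $\|z_j\|$. Since $4k\le d\le p$ and $\|v\|/k=c/\sqrt m=o(\mu)$, these models belong to $\mathcal P$.

Reveal the index sets $S_i$, whose law does not depend on $v$. Then

$$Y_i-\bar R\sum_{j\in S_i}e_j=(|S_i|/k-1)v+\xi_i .$$

We have $\mathbb E(|S_i|/k-1)^2\le1/k$. The joint laws for any $v,v'$ therefore satisfy

$$\operatorname{KL}\le\frac{m\|v-v'\|^2}{2k\sigma^2}\le2c^2d.$$

The Varshamov–Gilbert bound supplies at least $e^{d/8}$ choices of $v$ at pairwise distance at least $ck/\sqrt m$. For small $c$, Fano's inequality shows that every estimator has error at least $ck/(2\sqrt m)$ with probability at least $1/2$ for one of them. ∎
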